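\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\arsinh}{\operatorname{arsinh}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pf}{\vskip 5pt\noindent{\bf\em Proof.} }

\begin{document}
\begin{frontmatter}

\title{Exact conditions for the synchronization of globally pulse-coupled theta neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
B\"orgers showed that two theta neurons exchanging equal charge pulses keep their phase difference forever, although the infinitesimal phase response function predicts that they synchronize. I study $N$ identical oscillating theta neurons, coupled all-to-all by instantaneous pulses whose strength depends only on the sender. No assumption of weak coupling is made. Let $\epsilon_j \neq 0$ be the strengths and $W$ their sum. I prove that synchronization from distinct phases is possible if and only if $W=0$ or some $\epsilon_j/W$ exceeds $1/2$. For excitatory networks this is an all-or-none law: every state synchronizes, or no state with distinct phases does. Inhibitory networks synchronize from every state if and only if one of the numbers $\arsinh(|\epsilon_j|/2)$ exceeds the sum of the others. The averaged infinitesimal model cannot see this difference between excitation and inhibition. If all $\epsilon_j/W$ are below $1/2$, and none is among $1/3, 2/5, 3/7,\ldots$, then almost every state is recurrent. The same holds for equal strengths, whatever their sign and size, and for every $N$.
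\end{abstract}

\end{frontmatter}

\section{Theta neurons, pulse coupling, and synchrony}

This paper starts from a surprise in \cite{B}: for two theta neurons exchanging equal pulses, the exact strobe map is the identity. There the infinitesimal phase response function gives the wrong answer, so the question of when such neurons synchronize must be decided with the exact one. I do this for all-to-all networks of any size, with pulse strengths that depend on the sender. The pair of \cite{B} turns out to lie exactly on the threshold. This section describes the model and earlier work; the theorems are in Section 3.

\subsection{Theta neurons}

A theta neuron \cite{EK} with constant positive drive is a phase oscillator. We take its period to be $1$, so its phase $\varphi \in \mathbb{R}/\mathbb{Z}$ satisfies $d\varphi/dt=1$, and it fires when $\varphi=0$. Up to an affine change of units, its membrane potential is
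$$
V=-\cot \pi\varphi .
$$
A charge injection of strength $\epsilon$ causes the jump $V \mapsto V+\epsilon$. It has no effect on a neuron that is firing. This is the exact phase response of \cite[Section 4]{B}. Its linearization in $\epsilon$ is the infinitesimal phase response function $\tilde g(\varphi,\epsilon)=(\epsilon/\pi)\sin^2\pi\varphi$.

\subsection{$N$ interacting theta neurons}

Consider $N \geq 2$ identical theta neurons. When neuron $j$ fires, every other neuron receives a pulse of strength $\epsilon_j \neq 0$. We call $\epsilon_j$ the {\em weight} of neuron $j$. It is {\em excitatory} if positive and {\em inhibitory} if negative. Simultaneous pulses add. We write
$$
W=\epsilon_1+\cdots+\epsilon_N, \qquad d_j = 2\arsinh\frac{|\epsilon_j|}{2}.
$$
Neurons with the same phase stay together, and act as one neuron whose weight is the sum of theirs. Neurons with different phases never meet or pass each other.

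A {\em state} is the list of phases just after neuron $N$ has fired and had its effect. The {\em strobe map} takes each state to the next. Which neuron triggers the strobe is immaterial.

\begin{definition}
A state {\em synchronizes} if $\sin\pi(\varphi_i-\varphi_k)\to 0$ along its strobe orbit, for all $i$ and $k$. It is {\em recurrent} if its strobe orbit returns arbitrarily close to it. A {\em locked state} is a fixed point of the strobe map with distinct phases.
\end{definition}

During one cycle, the phase differences are changed only by at most $N$ homeomorphisms of the circle from a fixed finite list. So synchronization means the same in continuous time. ``Almost every'' refers to Lebesgue measure.

\subsection{Earlier work}

Pulse-coupled theta neurons are the canonical model of weakly connected class I neurons. Their reluctance to synchronize was pointed out by Ermentrout \cite{E} and Izhikevich \cite{I}. It contrasts with the almost certain synchronization in the model of Mirollo and Strogatz \cite{MS}. Smooth pulses were studied by Katriel \cite{Ka} and Laing \cite{La}. Dipoppa et al.\ \cite{D} found marginally stable splay states in pulse-coupled excitable networks. L\"ucken and Yanchuk \cite{LY} described homoclinic loops to synchrony for phase responses that are flat at the time of firing.

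The closest global results that I know concern the model obtained by replacing the phase response with $\tilde g$ and averaging:
\begin{equation}\label{avg}
\frac{d\varphi_i}{dt}=1+\frac1\pi\sum_j \epsilon_j\sin^2\pi(\varphi_i-\varphi_j).
\end{equation}
For equal weights, Watanabe and Strogatz \cite{WS} showed that (\ref{avg}) is completely integrable. Chen, Engelbrecht and Mirollo \cite{CEM1,CEM2} interpreted it as a Hamiltonian flow in the hyperbolic plane and treated unequal weights. The special role of $\epsilon_j=W/2$ appears in their work. I borrow the M\"obius reduction of \cite{WS,MMS}, its hyperbolic interpretation, and the Hamiltonian, called $h$ in Section 7. The exact network does not conserve $h$, so the results for (\ref{avg}) do not carry over to it.

\section{The strobe map}

\subsection{Two neurons}

Suppose that neuron 1 has potential $V$ just after the pulse of neuron 2. Neuron 2 then has potential $-V$ when neuron 1 fires. Repeating this observation shows that the strobe map is
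\begin{equation}\label{two}
V\mapsto V+\epsilon_2-\epsilon_1 .
\end{equation}
So every state synchronizes if $\epsilon_1\neq\epsilon_2$, and every state is fixed if $\epsilon_1=\epsilon_2$. This proves the case $N=2$ of all the results below. In the proofs we assume $N\geq3$.

\subsection{Three or more neurons}

Let the phases be distinct, and label the neurons so that $V_1>\cdots>V_{N-1}$. They fire in the order $1,\ldots,N$. Let $\mathbb{H}=\{z=x+\ii y: y>0\}$ be the hyperbolic plane. Each state can be written uniquely as
\begin{equation}\label{coords}
V_i=\frac{x-x_i}{y}, \qquad z\in\mathbb{H}, \quad 0=x_1<1=x_2<\cdots<x_{N-1},
\end{equation}
and this change of variables is a diffeomorphism. We put $x_N=\infty$. We call the $x_i$ the {\em vertices}, and the $N$ boundary intervals between them the {\em arcs}. We are free to apply one element of $PSL_2(\mathbb{R})$ to $z$ and to all vertices. For a finite vertex, write
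$$
u_j=\frac{x-x_j}{y}.
$$

\begin{lemma}\label{red}
The strobe map leaves the vertices fixed, and acts on $z$ by $F=F_N\circ\cdots\circ F_1$. Here $F_j(z)=z+\epsilon_jy$ if $x_j=\infty$. If $x_j$ is finite, then $F_j$ is given by
\begin{equation}\label{kick}
u_j\mapsto u_j-\epsilon_j, \qquad y(1+u_j^2) \mbox{ unchanged}.
\end{equation}
\end{lemma}

\pf All neurons undergo the same M\"obius transformations. So at all times $-V_i=M(x_i)$ for some $M\in PSL_2(\mathbb{R})$. Put $z=M^{-1}(\ii)$, which agrees with (\ref{coords}). Between pulses, $M$ is composed on the left with rotations about $\ii$, and $z$ does not move. When neuron $j$ fires, $M(x_j)=\infty$. If $x_j=\infty$, this means $M(\zeta)=(\zeta-x)/y$. The pulse replaces $M$ by $M-\epsilon_j$, and hence $z$ by $z+\epsilon_jy$. Conjugating by $\zeta\mapsto-1/(\zeta-x_j)$ gives (\ref{kick}). \qed

\vskip 5pt
Thus $F_j$ slides $z$ along a horocycle centered at $x_j$. The path has length $|\epsilon_j|$, and its ends are at distance $d_j$. Each $F_j$ is an analytic diffeomorphism preserving orientation and the hyperbolic area $dx\,dy/y^2$.

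From now on we take all vertices to be finite, unless stated otherwise. We say that an orbit of $F$ {\em escapes} if it eventually leaves every compact subset of $\mathbb{H}$. It {\em visits} $x_j$ if, along a subsequence, $y\to0$ while $u_j$ stays bounded. Neither notion depends on the coordinates.

\begin{lemma}\label{crit}
An orbit synchronizes if and only if it escapes and visits no vertex.
\end{lemma}

\pf The map $M$ is $\zeta\mapsto(\zeta-x)/y$ followed by a rotation about $\ii$, and such a rotation shifts all phases equally. Therefore
\begin{equation}\label{sine}
|\sin\pi(\varphi_i-\varphi_k)|=\frac{|u_i-u_k|}{\sqrt{(1+u_i^2)(1+u_k^2)}}=\frac{y\,|x_i-x_k|}{|z-x_i|\,|z-x_k|}.
\end{equation}
This is positive in $\mathbb{H}$. It tends to $0$ at every boundary point other than $x_i$ and $x_k$. Near $x_i$ it is comparable to $(1+u_i^2)^{-1/2}$. \qed

\subsection{The strobe map near the boundary}

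The reflection $z\mapsto-\bar z$ changes the sign of all weights and reverses the order of the vertices. In arguments about the boundary we never use the order of the vertices, so in those arguments we assume $W\geq0$. Primes denote images under $F$. Put
$$
t_i=\frac1{u_i},\qquad \eta=\max_i|t_i|,\qquad \lambda=2\sum_i\epsilon_it_i,\qquad a_j=W-2\epsilon_j .
$$

\begin{lemma}\label{local}
(a) For small $\eta$, the quantities $(x'-x)/y$ and $y'/y$ are analytic functions of $(t_1,\ldots,t_N)$, and
$$
x'-x=y\,(W+O(\eta)),\qquad y'/y=1+\lambda+O(\eta^2).
$$
(b) If $y$ is small, and $x$ is bounded and stays away from the vertices other than $x_j$, then
$$
u_j'=u_j+a_j+O\big(y(1+|u_j|)\big).
$$
\end{lemma}

\pf By (\ref{kick}), $F_i$ multiplies $y$ by the first of the following expressions, and adds $y$ times the second to $x$:
$$
\frac{1+t_i^2}{t_i^2+(1-\epsilon_it_i)^2}=1+2\epsilon_it_i+O(t_i^2),\qquad
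\frac{\epsilon_i(1-\epsilon_it_i-t_i^2)}{t_i^2+(1-\epsilon_it_i)^2}=\epsilon_i+O(t_i).
$$
It multiplies every $t_k$ by an analytic factor $1+O(\eta)$. This gives (a). In (b), $t_i=O(y)$ for $i\neq j$, so $F_i$ adds $\epsilon_i+O(y(1+|u_j|))$ to $u_j$. The map $F_j$ subtracts $\epsilon_j$ from $u_j$, changes $y$ by a bounded factor, and changes $x$ by $O(y)$. \qed

\vskip 5pt
In particular, if $W>0$ and $\eta$ is small, then $x$ increases by an amount between $Wy/2$ and $2Wy$, and does not pass a vertex.

\section{Results}

\begin{theorem}\label{T1}
There is a state with distinct phases that synchronizes if and only if $W=0$ or $\epsilon_j/W>1/2$ for some $j$. In that case the synchronizing states have positive measure.
\end{theorem}

When all weights have the same sign, we can say exactly when {\em every} state synchronizes. In the next two theorems, neuron $N$ has the largest $|\epsilon_j|$.

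\begin{theorem}\label{T2}
Let all weights be excitatory. If
$$
\epsilon_N>\epsilon_1+\cdots+\epsilon_{N-1},
$$
then every state synchronizes. Otherwise no state with distinct phases synchronizes.
\end{theorem}

\begin{theorem}\label{T3}
Let all weights be inhibitory.

(a) Every state synchronizes if and only if
\begin{equation}\label{poly}
d_N>d_1+\cdots+d_{N-1}.
\end{equation}

(b) If $|\epsilon_N|>\sum_{j<N}|\epsilon_j|$ but (\ref{poly}) fails, then a locked state coexists with a set of synchronizing states of positive measure.

(c) The hypersurface $d_N=\sum_{j<N}d_j$ has a neighborhood with the following property. For almost every weight vector in it that violates (\ref{poly}), the states that do not synchronize have positive measure.
\end{theorem}

Treating groups of neurons with equal phases as single neurons gives:

\begin{corollary}\label{cor}
Let all weights equal $\epsilon$. If $\epsilon>0$, a state synchronizes if and only if more than $N/2$ neurons have exactly the same phase. If $\epsilon<0$ and $1\leq m<N$, all states in which $m$ neurons share a phase synchronize if and only if
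$$
\arsinh(m|\epsilon|/2)>(N-m)\arsinh(|\epsilon|/2).
$$
\end{corollary}

Theorem \ref{T4} describes what happens below the threshold. It is the counterpart, for larger networks, of the identity found in \cite{B}. Let
$$
\mathcal{E}=\left\{\frac{m}{2m+1}: m=1,2,3,\ldots\right\}.
$$

\begin{theorem}\label{T4}
(a) Almost every state is recurrent if all weights are equal. The same holds if $W\neq0$ and, for all $j$,
\begin{equation}\label{sub}
\epsilon_j/W<1/2 \quad\mbox{and}\quad \epsilon_j/W\notin\mathcal{E}.
\end{equation}

(b) Under (\ref{sub}), in particular for $N\geq4$ equal weights, there are states with distinct phases that are not recurrent. They can be chosen so that, for each $\delta>0$, only $O(\log n)$ of the first $n$ iterates have a phase difference greater than $\delta$.
\end{theorem}

In the situation of (a), the probability that even two of the neurons synchronize is zero. Part (a) does not follow from Poincar\'e's recurrence theorem, since $\mathbb{H}$ has infinite area. Under (\ref{sub}), part (b) shows that it cannot be proved by confining all orbits either.

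\section{Proof of Theorem 1}

\subsection{Synchronizing states}

By Fubini's theorem, it is enough to find an open set of synchronizing points $z$ for each choice of vertices.

Let $W>0$ and $a_j<0$. For small $r$ and large $K$, consider the region
\begin{equation}\label{trap}
x_j-r<x<x_j,\qquad u_j<-K .
\end{equation}
Here $\eta=1/|u_j|$ and $y(1+|u_j|)\leq2r$. By Lemma \ref{local}, $x$ increases without reaching $x_j$, and $u_j$ decreases by at least $|a_j|/2$. So the region is forward invariant, and $\eta\to0$ along its orbits. They synchronize by Lemma \ref{crit}.

Let $W=0$. The function $\sum_i\epsilon_i/(x-x_i)$ is negative on some compact interval $J$ next to one of its poles. For $x\in J$ and small $y$, Lemma \ref{local}(a) gives constants $c,C>0$ with
$$
y'\leq y-cy^2,\qquad |x'-x|\leq C(y-y').
$$
Orbits that start over the middle third of $J$, with $y$ small, therefore stay over $J$ and have $y\to0$. They synchronize.

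\subsection{No synchronizing states}

Now let $W>0$ and $a_j\geq0$ for all $j$, and suppose that some orbit synchronizes. It accumulates at a boundary point. Since $N\geq3$, we can place $\infty$ inside an arc whose closure does not contain that point.

By Lemma \ref{crit}, $\eta$ is small at all late times at which $y\leq1$ and $x$ lies between the extreme vertices. Starting from one such time, induction shows that $x$ increases forever within one bounded arc $(x_j,x_k)$, by at least $Wy/2$ per step. So $\sum_n y_n<\infty$. Since $u_k<0$ and $a_k\geq0$, Lemma \ref{local}(b) gives
$$
|u_k'|\leq|u_k|(1+Cy).
$$
Therefore $u_k$ stays bounded, and the orbit visits $x_k$. This contradicts Lemma \ref{crit} and completes the proof of Theorem \ref{T1}.

\section{Proof of Theorem 2}

\subsection{Locked states are the only obstruction}

\begin{lemma}\label{brouwer}
Let all weights have the same sign, and let $|\epsilon_N|>\sum_{j<N}|\epsilon_j|$. If $F$ has no fixed point, then every orbit of $F$ synchronizes.
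\end{lemma}

\pf By Brouwer's plane translation theorem \cite{Fr}, an orientation-preserving homeomorphism of the plane without fixed points has only wandering points. So every orbit escapes, and we must exclude visits. With $W>0$, we have $a_N<0$ and $a_j>0$ for $j<N$.

An orbit that visited $x_N$ would, by Lemma \ref{local}(b), enter the region (\ref{trap}) and synchronize. So $x_N$ is not visited.

Suppose that $x_j$ is visited, $j<N$, and let $x_k$ be the next vertex to the right. Choose coordinates in which this arc is bounded. For large $K$, Lemma \ref{local}(b) shows that at arbitrarily late times the orbit enters
$$
G=\{u_j\geq K,\ u_k\leq-K\}.
$$
It must leave $G$ again in order to visit $x_j$. In $G$, each $u_i$ changes by a factor $1+O(1/K)$ per step. So the orbit can leave only from points with $u_j\leq2K$ or $u_k\geq-2K$. Because the orbit escapes, $y$ is small at such points at late times. In the first case $u_j$ then increases, and the orbit stays in $G$. So the second case occurs infinitely often, and $x_k$ is visited.

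Going around the boundary, we conclude that $x_N$ is visited, a contradiction. \qed

\subsection{Excitatory locked states}

Let all weights be positive. We show that a fixed point of $F$ forces $\epsilon_N\leq\sum_{j<N}\epsilon_j$. A fixed point gives a closed path $\Gamma$, made of horocyclic sides of lengths $\epsilon_1,\ldots,\epsilon_N$.

We first claim that, for each $j$, $\Gamma$ lies in the closed horoball bounded by the horocycle through side $j$. Consider $B_j=|z-x_j|^2/y$, which a change of coordinates multiplies by a constant. It is constant on side $j$. On side $k\neq j$, choose coordinates with $x_k=\infty$. Then $y$ is constant and $B_j=y(1+V_j^2)$, where $V_j$ runs through the jump caused by pulse $k$.

Between two firings of neuron $j$, the potential $V_j$ increases from $-\infty$ to $\infty$. So as we go around $\Gamma$, starting and ending on side $j$, $B_j$ first decreases and then increases. It is therefore largest on side $j$, which proves the claim.

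Now put $x_N=\infty$, write $\epsilon=\epsilon_N$, and let side $N$ join the points $\pm\epsilon/2+\ii$. Let $\rho=1+\epsilon^2/4$. By the claim, $y\geq1$ on $\Gamma$. The claim also shows that on side $k<N$,
\begin{equation}\label{ball}
\frac{|z-x_k|^2}{y}\geq\max_\pm|\pm\epsilon/2+\ii-x_k|^2=\rho+\epsilon|x_k|+x_k^2 .
\end{equation}
Suppose that a point of this side had $|z|^2/y<\rho$. Then $x^2<y(\rho-y)\leq y^2\epsilon^2/4$, so
$$
\frac{|z-x_k|^2}{y}\leq\frac{|z|^2}{y}+\frac{2|x||x_k|}{y}+\frac{x_k^2}{y}<\rho+\epsilon|x_k|+x_k^2 ,
$$
contrary to (\ref{ball}).

So $|z|^2/y\geq\rho$ on sides $1,\ldots,N-1$. The isometry $z\mapsto-\rho/z$ maps these sides to a path in $\{y\leq1\}$ joining the points $\pm\epsilon/2+\ii$. Such a path has hyperbolic length at least $\epsilon$. Hence $\epsilon_N\leq\sum_{j<N}\epsilon_j$.

\subsection{Conclusion}

If $\epsilon_N>\sum_{j<N}\epsilon_j$, there is no fixed point, so all states with distinct phases synchronize by Lemma \ref{brouwer}. The inequality persists when neurons are merged, so all other states synchronize as well. The second statement of Theorem \ref{T2} follows from Theorem \ref{T1}.

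\section{Proof of Theorem 3}

Write $e_j=|\epsilon_j|$.

\subsection{Condition (\ref{poly}) is sufficient}

The map $F_j$ moves each point a distance $d_j$. By the triangle inequality, (\ref{poly}) excludes fixed points of $F$. Since $\arsinh$ is increasing and subadditive on $[0,\infty)$, (\ref{poly}) implies $e_N>\sum_{j<N}e_j$, and it persists when neurons are merged. By Lemma \ref{brouwer}, every state synchronizes.

\subsection{Condition (\ref{poly}) is necessary}

If $e_N\leq\sum_{j<N}e_j$, Theorem \ref{T1} applies. So assume that $e_N>\sum_{j<N}e_j$ and that (\ref{poly}) fails. We construct a locked state from a polygon inscribed in a curve equidistant from a geodesic; compare \cite{KSS}.

Use coordinates $(s,\kappa)$ defined by $z=\exp(s)(\kappa+\ii)/R$, where $R=\sqrt{1+\kappa^2}$. For a vertex $x_j>0$, put $\tau=s-\log x_j$. Then
$$
u_j=\kappa-R\exp(-\tau),\qquad \frac{|z-x_j|^2}{2x_jy}=R\cosh\tau-\kappa .
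$$
So (\ref{kick}) says that
\begin{equation}\label{fermi}
F_j \mbox{ preserves } R\cosh\tau-\kappa \mbox{ and increases } R\sinh\tau \mbox{ by } e_j .
\end{equation}
For a negative vertex, put $\tau=s-\log|x_j|$. Then the same holds with $(\tau,\kappa)$ replaced by $(-\tau,-\kappa)$.

Let $l_j=2\arsinh(e_j/(2R))$. The equation $l_N=\sum_{j<N}l_j$ reads
\begin{equation}\label{close}
e_N=2R\sinh\Big(\sum_{j<N}\arsinh\frac{e_j}{2R}\Big).
\end{equation}
By the addition formula for $\sinh$, the right-hand side is strictly decreasing in $R$. It equals $2\sinh(\frac12\sum_{j<N}d_j)$ at $R=1$, and tends to $\sum_{j<N}e_j$ as $R\to\infty$. So (\ref{close}) has exactly one solution $\kappa\geq0$. It depends continuously on the weights, and vanishes when $d_N=\sum_{j<N}d_j$.

Put $s_0=0$ and $s_j=l_1+\cdots+l_j$, and choose
$$
x_j=\exp\frac{s_{j-1}+s_j}{2}\quad(j<N),\qquad x_N=-\exp\frac{s_{N-1}}{2}.
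$$
These vertices are in the required cyclic order. By (\ref{fermi}), $F_j$ maps $(s_{j-1},\kappa)$ to $(s_j,\kappa)$ for $j<N$, and $F_N$ maps $(s_{N-1},\kappa)$ back to $(0,\kappa)$. This is a locked state. Together with Theorem \ref{T1}, it proves (a) and (b).

\subsection{Stability of the locked state}

For $j<N$, linearize (\ref{fermi}) along the step from $\tau=-l_j/2$ to $\tau=l_j/2$. With a superscript $+$ denoting the image,
\begin{align*}
\delta s^+-\delta s&=-\frac{\kappa}{R^2}\tanh\frac{l_j}{2}\,(\delta\kappa+\delta\kappa^+),\\
\Big(1-\frac{\kappa}{R}\cosh\frac{l_j}{2}\Big)(\delta\kappa^+-\delta\kappa)&=\frac{e_j}{2}(\delta s+\delta s^+).
\end{align*}
For small $\kappa$, the derivative of $F_j$ is therefore
$$
\begin{pmatrix}1+O(\kappa)&-2\kappa\tanh(l_j/2)+O(\kappa^2)\\ e_j+O(\kappa)&1+O(\kappa)\end{pmatrix}.
$$
For $j=N$, the upper right entry has the opposite sign. In the product $A=DF$, the off-diagonal entries add to leading order. Since $\det A=1$,
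\begin{align*}
\operatorname{tr}A&=2+A_{12}A_{21}-(A_{11}-1)(A_{22}-1)\\
&=2-2\kappa\Big(\sum_{j\leq N}e_j\Big)\Big(\sum_{j<N}\tanh\frac{l_j}{2}-\tanh\frac{l_N}{2}\Big)+O(\kappa^2).
\end{align*}
The last factor is positive, because $\tanh$ is strictly subadditive. So for small $\kappa>0$ the fixed point is elliptic. Moreover its trace varies with $\kappa$ when $e_1,\ldots,e_{N-1}$ are held fixed.

By the implicit function theorem, the fixed point persists for nearby weights and vertices. Its trace is a nonconstant analytic function of these parameters. For almost all of them, its rotation number is therefore Diophantine.

By R\"ussmann's theorem \cite{Ru}, an elliptic fixed point of an analytic area-preserving map with Diophantine rotation number is Lyapunov stable. Nearby orbits then do not escape, and so do not synchronize. Fubini's theorem gives (c).

\section{Proof of Theorem 4}

We fix the vertices and assume $W>0$, so all $a_j>0$. An orbit near the boundary travels around it, and its distance from the boundary changes appreciably only at the vertices. We will show that over any fixed number of vertices, these changes approximate a random walk with mean zero.

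Let $\beta_i=2\epsilon_i/W$, so that $\beta_i<1$ and $\sum_i\beta_i=2$. Define
$$
Y=\frac{y}{\prod_i|z-x_i|^{\beta_i}},\qquad h=-\log Y .
$$
Since $\sum_i\beta_i=2$, a M\"obius change of coordinates changes $h$ only by an additive constant.

\subsection{Moving along an arc}

Let $(x_j,x_k)$ be a bounded arc. Put
$$
w(x)=\prod_i|x-x_i|^{\beta_i},\qquad s(x)=\int_{x_j}^x\frac{d\xi}{Ww(\xi)},\qquad S=s(x_k)<\infty .
$$
We describe a tangent vector by $p=\delta x/(Wy)$ and $b=\delta\log Y$.

\begin{lemma}\label{arc}
Let $K$ be large. Let $z_0$ satisfy $K\leq u_j\leq2K$, with $y$ sufficiently small depending on $K$. Then the orbit stays over the arc until a time $n$ at which $-K\leq u_k\leq-K/2$. For $0\leq m\leq n$,
$$
Y_m=Y_0(1+O(1/K)),\qquad \eta_m=O\Big(\frac1{K+\min(m,n-m)}\Big),
$$
and $n=(S/Y_0)(1+O(1/K))$. If $p_0=O(K)$ and $b_0=O(1)$, then
$$
p_n=n\,(b_0+O(1/K)),\qquad b_n=O(n/K^2).
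$$
The implied constants do not depend on $K$.
\end{lemma}

\pf By Lemma \ref{local}(a), $\log|z-x_i|$ increases by $Wt_i+O(\eta^2)$ in one step. Since $W\sum_i\beta_it_i=\lambda$, the first-order terms in $\log Y$ cancel:
\begin{equation}\label{step}
\log Y'-\log Y=O(\eta^2),\qquad s'-s=Y(1+O(\eta)).
\end{equation}
The first expression is analytic in $(t_1,\ldots,t_N)$. Also, $\eta$ is comparable to $Y/s$ over the left half of the arc, and to $Y/(S-s)$ over the right half.

Let $n$ be the first time at which the orbit is over the right half and $u_k\geq-K$. As long as $Y_m$ is within a factor $2$ of $Y_0$, the steps in $s$ are comparable to $Y_0$. Over the left half, $s_m$ is then comparable to $(K+m)Y_0$. Over the right half, $S-s_m$ is at least a constant times $KY_0$, and decreases in steps comparable to $Y_0$. Hence $\sum_m\eta_m^2=O(1/K)$.

For large $K$, (\ref{step}) now shows that $Y_m$ does remain within a factor $2$ of $Y_0$ up to time $n$. The estimates for $Y_m$ and $\eta_m$ follow. So does the estimate for $n$, because $s_0$ and $S-s_n$ are $O(KY_0)$. We may assume $n\geq K^2$.

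Differentiating the definitions of $Y$ and $t_i$ gives
\begin{equation}\label{dl}
\delta\log y=b+\lambda p+O(\eta^2|b|+\eta^3|p|),\qquad \delta t_i=O(\eta|b|+\eta^2|p|).
\end{equation}
Differentiate the formula for $x'$ in Lemma \ref{local}(a), and divide by $Wy'$. The term $\lambda p$ cancels against $y'/y=1+\lambda+O(\eta^2)$. Differentiating (\ref{step}) as well, we get
\begin{equation}\label{shear}
p'=p+b+O(\eta|b|+\eta^2|p|),\qquad b'=b+O(\eta^2|b|+\eta^3|p|).
\end{equation}

For $m\leq n/2$, put $k_m=K+m$. By (\ref{shear}), $\max(|p_m|/k_m,|b_m|)$ grows by at most a factor $1+O(k_m^{-2})$ per step, so it is $O(1)$. Hence $b_m=b_0+O(1/K)$ and $p_m=p_0+m(b_0+O(1/K))$.

From $m=\lfloor n/2\rfloor$ on, put instead $k_m=K+n-m$, and let $q_m=p_m+k_mb_m$. Initially $q_m=n(b_0+O(1/K))$. With $\nu_m=\max(|q_m|,k_m|b_m|)$, (\ref{shear}) gives
$$
q_{m+1}=q_m+O(\nu_mk_m^{-2}),\qquad b_{m+1}=b_m+O(\nu_mk_m^{-3}).
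$$
So $\nu_m$ grows by at most a factor $1+O(k_m^{-2})$ per step, and is $O(n)$. Summing, we find $q_n=n(b_0+O(1/K))$ and $b_n=O(n/K^2)$. Finally $p_n=q_n-Kb_n$. \qed

\subsection{Passing a vertex}

Write $u=u_j$, $a=a_j$, $\epsilon=\epsilon_j$, and $\Lambda(u)=\log(1+u^2)$. For bounded $u$ and small $y$,
\begin{equation}\label{hloc}
h=-\frac aW\log y+\frac{\epsilon}{W}\Lambda(u)+\mbox{const}+O(y).
\end{equation}
Here and in (\ref{model}), the errors are analytic in $(u,y)$ up to $y=0$. So their first derivatives with respect to $u$ and $\log y$ are $O(y)$ too. We use $(u,h)$ as coordinates. Hyperbolic area has bounded density in them.

Up to such errors, $F_i$ with $i\neq j$ adds $\epsilon_i$ to $u$ and leaves $\log y$ unchanged. With $c=\sum_{i<j}\epsilon_i$, (\ref{kick}) therefore gives
\begin{equation}\label{model}
u'=u+a+O(y),\qquad h'=h+f_j(u)+O(y),
\end{equation}
where
$$
Wf_j(u)=\epsilon\,[\Lambda(u+a)-\Lambda(u)]-a\,[\Lambda(u+c)-\Lambda(u+c-\epsilon)].
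$$
The terms of order $1/u$ cancel, so $f_j=O(u^{-2})$ and $df_j/du=O(|u|^{-3})$. The total change of $h$ at the vertex is described by the analytic, $a$-periodic function
$$
\psi_j(u)=\sum_{m\in\mathbb{Z}}f_j(u+ma).
$$

\begin{lemma}\label{psi}
The function $\psi_j$ has mean zero. It vanishes identically if and only if $\epsilon_j/W\in\mathcal{E}$.
\end{lemma}

\pf Since $\Lambda$ is even and its derivative tends to $0$, the integral of each bracket in $Wf_j$ over $[-L,L]$ tends to $0$ as $L\to\infty$. So the mean is zero. The Fourier transform of $2u/(1+u^2)$ is $-2\pi\ii\operatorname{sgn}(\xi)e^{-|\xi|}$. It follows that the $l$-th Fourier coefficient of $\psi_j$, for $l\geq1$, has modulus
\begin{equation}\label{fourier}
\frac{2a}{Wl}\,e^{-2\pi l/a}\left|\sin\frac{\pi l\epsilon}{a}\right| .
\end{equation}
These all vanish if and only if $\epsilon/a$ is an integer. As $\epsilon\neq0$ and $a>0$, this means $\epsilon/W\in\mathcal{E}$. \qed

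\subsection{From one vertex to the next}

Let $\Sigma_j$ be the set of points with $y$ small, $0\leq u_j(z)\leq2a_j$, and $u_j(F^{-1}z)<0$. It is a strip between the line $u=0$ and the image of that line, which is $C^1$-close to $u=a_j$. On $\Sigma_j$ we use the coordinates $u$ and
$$
H=h-\sum_{m\geq1}f_j(u-ma_j).
$$
The function $H$ is invariant under (\ref{model}) if the errors are dropped. We call it the {\em height}.

Let $P$ be the first return map of $F$ to $\Sigma=\bigcup_j\Sigma_j$. It is injective and preserves area. Let $x_k$ be the vertex following $x_j$. Below, a dot denotes $d/du$.

\begin{lemma}\label{pass}
For large $H$, $P$ maps $(u,H)\in\Sigma_j$ to a point $(u^+,H^+)\in\Sigma_k$, after a number of steps comparable to $e^H$. Uniformly as $H\to\infty$,
\begin{equation}\label{height}
H^+=H+\psi_j(u)+o(1).
\end{equation}
The corresponding iterate of $F$ maps a tangent vector $(1,\sigma)$ with $|\sigma|\leq1$ to
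\begin{equation}\label{twist}
\delta u^+=-c_j\,e^{H+\psi_j(u)}\big(\dot\psi_j(u)+\sigma+o(1)\big),\qquad \delta H^+=o(e^H),
\end{equation}
where $c_j>0$ is a constant.
\end{lemma}

\pf Fix a large $K$, and let $H\to\infty$. Apply (\ref{model}) a fixed number of times, until $K\leq u_j\leq2K$. At that point
$$
h=H+\psi_j(u)+O(1/K),\qquad b_0=-\dot\psi_j(u)-\sigma+O(1/K).
$$
Also $\delta u_j=1+o(1)$, and $\delta\log y=O(1)$ by (\ref{hloc}). Hence $p_0=(\delta u_j+u_j\,\delta\log y)/W=O(K)$.

Now apply Lemma \ref{arc}. If the arc contains $\infty$, change coordinates for this stage only. This shifts $h$ by a constant, and changes the bounded quantities $u_j$ and $u_k$ at the two ends by $O(y)$, together with their derivatives. It only affects the constant $c_j$.

At the end of the arc, $h=H+\psi_j(u)+O(1/K)$, and $n=Se^{H+\psi_j(u)}(1+O(1/K))$. There $u_k\lambda=2\epsilon_k+o(1)$. So (\ref{dl}) gives
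$$
\delta u_k=Wp_n-u_k\,\delta\log y=a_kn\,(b_0+O(1/K)),\qquad \delta h=O(n/K^2).
$$
The height function of the vertex $x_k$ differs there from $h$ by $O(1/K)$, and its variation differs from $\delta h$ by $O(|\delta u_k|/K^2)$.

A bounded number of further steps of the form (\ref{model}) brings the orbit to $\Sigma_k$. They change the height by $o(1)$, and its variation and $\delta u_k$ by $o(n)$. Since $K$ is arbitrary, the lemma follows, with $c_j=a_kS$. \qed

\subsection{Successive passages are asymptotically independent}

Call a sequence of $C^1$ graphs $H=\gamma(u)$ {\em flat} if each crosses $\Sigma_j$ from side to side, $\inf\gamma\to\infty$, and $\sup|\dot\gamma|\to0$. The method of following such curves is taken from work on Fermi acceleration \cite{Do,DS}.

\begin{lemma}\label{indep}
Assume (\ref{sub}), and fix $n$. Choose $z$ on the curves of a flat sequence, uniformly with respect to $u$. Then the $u$-coordinates of $z,Pz,\ldots,P^{n-1}z$ converge in distribution to independent random variables, each uniform on the corresponding interval $[0,a_i]$.
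\end{lemma}

\pf We use induction on $n$, the case $n=1$ being clear. By Lemma \ref{psi}, $\dot\psi_j$ has finitely many zeros in $[0,a_j]$. So it is enough to show the following, for each compact interval $J\subset(0,a_j)$ without such zeros: given $u\in J$, the remaining $n-1$ coordinates have the asserted limit.

Over $J$, the return time is locally constant, except where the image lies on a side of $\Sigma_k$. By (\ref{twist}), $du^+/du$ has constant sign, its modulus tends to infinity, and the slope of the image tends to $0$. Hence $J$ splits into intervals of length $o(1)$, and all but the first and last are mapped onto graphs crossing $\Sigma_k$.

On each of these intervals, (\ref{twist}) shows that $du^+/du$ is constant up to a factor $1+o(1)$. So the uniform distribution is mapped to an asymptotically uniform one. Any choice of one image graph for each curve is a flat sequence. The induction hypothesis therefore holds uniformly over the image graphs, and averaging over them finishes the proof. \qed

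\subsection{Almost no orbit escapes}

Under the assumptions of Theorem \ref{T4}(a), either (\ref{sub}) holds, or $N=3$ and the weights are equal. In the second case all $\psi_j$ vanish. In both cases, Lemmas \ref{psi}--\ref{indep} show that along a flat sequence, $H(P^nz)-H(z)$ converges in distribution to a random variable $Z_n$ with
\begin{equation}\label{clt}
E|Z_n|\leq C\sqrt n .
\end{equation}
Indeed, $Z_n$ is a sum of $n$ independent bounded terms of mean zero. The following deduction of recurrence from (\ref{clt}) is in the spirit of Atkinson's theorem \cite{At}.

An escaping orbit does not synchronize, by Theorem \ref{T1}. So it visits a vertex, and by (\ref{model}) it meets $\Sigma$ at arbitrarily late times. It therefore contains a point of $\Sigma$ whose $P$-orbit is defined forever and has $H\to\infty$. For a given level $H_0$, let $D$ be the set of such points for which
$$
H(z)\leq H_0<H(P^mz)\quad\mbox{for all } m\geq1 .
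$$
Every escaping orbit meets $D$ for some integer $H_0$. So it is enough to show that $D$ has area zero.

The sets $P^mD$, $m\geq0$, are disjoint, because $P$ is injective. Fix $n$, and consider
$$
C_L=\{z\in\Sigma: H(z)\leq L<H(P^nz)\}.
$$
By (\ref{height}), $P$ changes $H$ by at most a constant $C_0$. Let $L>H_0+nC_0$ and $z\in D$. For each $r=0,\ldots,n-1$, the heights of $P^rz,P^{r+n}z,P^{r+2n}z,\ldots$ start below $L$ and tend to infinity. So the orbit of $z$ meets $C_L$ at least $n$ times, and
$$
n\operatorname{area}(D)\leq\sum_{m\geq0}\operatorname{area}(P^mD\cap C_L)\leq\operatorname{area}(C_L).
$$

The set $C_L$ is covered by the segments $H=L-t$ with $0\leq t\leq nC_0$. For fixed $t$, these segments form flat sequences as $L\to\infty$. Fatou's lemma and (\ref{clt}), applied in each $\Sigma_j$, give
$$
\limsup_{L\to\infty}\operatorname{area}(C_L)\leq C\sum_j\int_0^\infty\operatorname{Prob}(Z_n\geq t)\,dt\leq C'\sqrt n .
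$$
Thus $\operatorname{area}(D)\leq C'/\sqrt n$ for every $n$, and $D$ has area zero.

\subsection{Almost every orbit is recurrent}

This step is Hopf's classical argument. Let $B$ be the set of points of a given disc that never return to that disc. The sets $F^mB$ are disjoint. So for compact $Q\subset\mathbb{H}$,
$$
\sum_{m\geq0}\operatorname{area}(B\cap F^{-m}Q)\leq\operatorname{area}(Q)<\infty .
$$
By the Borel--Cantelli lemma, almost every point of $B$ escapes. Hence $B$ has area zero. Using a countable base of discs, we see that almost every $z$ is recurrent. Fubini's theorem, applied over the choices of vertices, proves Theorem \ref{T4}(a).

\subsection{Some orbits escape}

Assume (\ref{sub}). By Lemma \ref{psi}, there are $c\in(0,1)$ and compact intervals $J_j\subset(0,a_j)$ on which $\psi_j\geq2c$ and $|\dot\psi_j|\geq2c$. Take a sufficiently high graph over $J_j$ with slope at most $c$. By Lemma \ref{pass}, it contains a closed piece that $P$ maps continuously onto a graph over $J_k$. The new graph again has slope at most $c$, and each point gains at least $c$ in height.

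Repeating this gives nested compact pieces of the first graph. For a point in their intersection, $H(P^mz)\geq H(z)+cm$. This point is not recurrent, and its $m$-th passage lasts at least a constant times $e^{cm}$ cycles.

The expression in (\ref{sine}) is at most $2\eta$. By Lemma \ref{arc}, each passage therefore contains a bounded number of cycles, depending on $\delta$, in which a phase difference exceeds $\delta$. This proves Theorem \ref{T4}(b).

\section{Summary and a concluding comment}

\subsection{Summary}

In the networks considered here, with weights of one sign, synchronization from distinct phases requires one neuron that outweighs all the others together. Under excitation such a neuron always synchronizes the network. Under inhibition it is certain to do so exactly when (\ref{poly}) holds. With equal weights, almost every state comes back to itself arbitrarily closely.

Three questions remain open here. I have not proved recurrence for unequal weights when some $\epsilon_j/W$ lies in $\mathcal{E}$. I do not know whether the conclusion of Theorem \ref{T3}(c) extends to the whole range of Theorem \ref{T3}(b). And the reduction of Section 2 is not available when the weights depend on the receiving neuron.

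\subsection{Comparison with the infinitesimal theory}

In a rotating frame, changing the sign of all weights in (\ref{avg}) amounts to the reflection $\varphi\mapsto-\varphi$. So (\ref{avg}) makes the same predictions about synchronization for excitation as for inhibition. By Theorems \ref{T2} and \ref{T3}, the exact network does not. For $N\geq3$ there is an open set of positive weight vectors, accumulating at zero, for which every state synchronizes, while the opposite weights admit a locked state.

The difference grows with the size of the network. Fix $|\epsilon|$, however small, in Corollary \ref{cor}. A synchronous excitatory group is certain to recruit the remaining neurons as soon as it is a majority. An inhibitory group is certain to do so only if at most $O(\log N)$ neurons remain.

Finally, (\ref{fourier}) shows that the changes of height responsible for Theorem \ref{T4}(b) are of order $e^{-2\pi/|a_j|}$ for weak coupling. They are smaller than every power of the coupling strength, so expansions in the coupling strength do not detect them at any order.

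\end{document}
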